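# The Exact Price of a Slower Truth in Rumor Mitigation on Networks of Bounded Amplification

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the truth travels more slowly than a rumor, the reduction in engagement loss is non-submodular. Existing algorithms certify their output by a data-dependent ratio to an upper bound in which the truth is not delayed. We determine how large a ratio can be guaranteed. We work in the TCIC model with unit rumor delays, geometric truth delays of parameter $q<1$, and zero activation windows. A network has amplification $\kappa$ if the largest expected number of live walks of one length that leave one user is $\kappa$. For fixed $q$ and a fixed integer $\kappa$, the worst-case ratio between the best $b$ delayed seeds and the best $b$ undelayed seeds on $n$ users is**
$$(1+o(1))\,\frac{\ln\frac1{1-q}}{\kappa\,\ln(n/b)}\qquad(n/b\to\infty).$$
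**The plain greedy algorithm attains this ratio, and directed weighted-cascade networks show that no seed set does better. On undirected weighted-cascade networks with seeds priced by degree and a budget of at least twice the maximum degree, greedy is an $\Omega(q/\ln(n/q))$-approximation. Finally, for fixed $q$ and $\epsilon$, $O(c+\kappa b\ln(2n/b))$ delayed seeds give each of $c$ groups a $1-\epsilon$ fraction of what $b$ undelayed seeds give it. Neither term can be dropped.**

***Index Terms*—Rumor Mitigation, Sandwich Approximation, Lower Bounds, Fairness**

## I. Introduction

False news tends to outrun true news [1]. The Temporal Competitive Independent Cascade (TCIC) model of Simpson et al. [2] captures this by delaying the truth on every edge. Fu et al. [3] use the model to pose FAIR-TLRM, in which $b$ truth seeds must reduce engagement loss while protecting the worst-off group.

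Delays destroy submodularity, because several seeds may rescue a user whom none of them rescues alone. Both papers therefore use sandwich approximation [4]. They compare the loss reduction $\mathbb R$ with a submodular upper bound $\overline{\mathbb R}$ obtained by removing the delays. Fu et al. measure ratios above $0.6$, and they study the effects of budget and relative speed empirically. Two questions remain. What fraction of $\overline{\mathbb R}$ can be promised in advance? And how many extra seeds make up for a slower truth?

**Case Study.** The following informal calculation suggests the answer. Suppose the truth needs six time steps per edge, and consider a route along which an undelayed truth would stay ahead of the rumor. A slow seed placed $i$ hops down the route reaches hop $j$ at time $6(j-i)$. It therefore keeps to the undelayed schedule until $j=6i/5$. Covering $D$ hops takes about $\ln D/\ln(6/5)$ seeds at geometrically spaced positions.

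**Challenges and Our Contributions.** The routes are random, they are correlated with the rumor, and the seeds must be chosen before the routes are known. The gains of different seeds also interact. We handle these issues with a *relocation inequality*, which holds on every network and in the presence of any previously chosen seeds. For the converse, we build networks on which no combination of seeds beats the calculation above.

**Contributions and Roadmap.** Under the assumptions of § III, and with $\lambda(q)=\ln\frac1{1-q}$, we prove the following.

- Suitably weighted marginal gains dominate almost all of the remaining gap to the undelayed campaign, for each user separately (§ IV).
- For fixed $q$, greedy obtains a $(1-o(1))\lambda(q)/(\kappa\ln(n/b))$ fraction of the maximum of $\overline{\mathbb R}$, and hence of the true optimum. We also give a version with seed prices and a per-user guarantee for a random seed set (§ V-A).
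- For fixed $q$ and accuracy, $O(c+\kappa b\ln(2n/b))$ delayed seeds nearly match $b$ undelayed seeds in all $c$ groups at once (§ V-B).
- For fixed $q$ and fixed integer $\kappa$, the greedy ratio is optimal, including its leading constant. Both terms of the group bound are necessary (§ VI).

Our results are asymptotic, and we report no experiments. The lower bounds concern the ratio to $\overline{\mathbb R}$ and need no complexity assumption. They are not hardness results for approximating the delayed optimum.

## II. Related Work

**Rumor Mitigation.** Following the work of Kempe et al. [5] on influence maximization, Budak et al. [6] studied truth campaigns against misinformation. The closest works to ours are [2] and [3], whose guarantees for the delayed objective are data-dependent. Simpson et al. also observe that its submodularity ratio can be zero, so the standard analysis of non-submodular greedy gives nothing. Sandwich methods for node blocking have data-dependent guarantees as well [7], [8].

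Spreading vaccines have been studied in the firefighter problem [9], and campaigns with different speeds have been studied on random graphs [10]. To our knowledge, neither an a priori greedy guarantee of the present kind nor the worst-case gap between the two speeds was known for TCIC.

**Fairness.** Saturate [11] meets several submodular targets with a logarithmic factor more seeds. Wang et al. [12] balance utility and maximin fairness for submodular objectives, and Fang et al. [13] study fair blocking in the linear threshold model. Our group objectives are not submodular.

**Techniques.** We borrow the greedy recurrence of Nemhauser et al. [14] and a scalar form of the barrier potential of Batson et al. [15]. The proof of the relocation inequality is in the spirit of pivotal-edge arguments in percolation.

## III. Preliminaries

### A. The TCIC Model

Let $G=(V,E,p)$ be a directed graph on $n$ users, with rumor seeds $S_F$ and engagement weights $w(v)\ge0$. Truth seed sets are always subsets of $V\setminus S_F$. A possible world has three independent parts.

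1. A set $X$ of *live* edges, containing each edge $e$ independently with probability $p_e$.
2. Independent truth delays $d_e\in\{1,2,\dots\}$ for all $e\in E$, geometric with success probability $q\in(0,1)$.
3. Independent uniformly random priority orders on the in-edges of each node.

Seeds adopt their campaign at time $0$. A node that adopts at time $t$ sends a message along each live out-edge $e$. The message arrives at time $t+1$ if it carries the rumor and at time $t+d_e$ if it carries the truth. Every other node permanently adopts its first message, with ties decided by priority.

This is TCIC with proportional tie-breaking, unit rumor delays as in [2], and zero activation windows, the default in [3]. The truth is $1/q$ times slower on average.

### B. Loss Reduction and Its Upper Bound

Let $\mathrm{Rum}(X,A)$ be the set of rumor adopters when the truth seeds are $A$. The notation suppresses delays and priorities. Define
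$$r(A\to v)=\Pr[v\in \mathrm{Rum}(X,\emptyset)\setminus \mathrm{Rum}(X,A)],$$
$$\overline r(S\to v)=\Pr[\mathrm{dist}_X(S,v)\le \mathrm{dist}_X(S_F,v)<\infty],$$
where $\mathrm{dist}_X$ is hop distance along live edges. Put
$$\mathbb R(A)=\sum_v w(v)\,r(A\to v),\qquad \overline{\mathbb R}(S)=\sum_v w(v)\,\overline r(S\to v).$$
For groups $C_1,\dots,C_c$, we write $\mathbb R_j$ and $\overline{\mathbb R}_j$ for the sums restricted to $C_j$.

The function $\overline{\mathbb R}$ is the loss reduction of an undelayed truth that wins all ties. It is the upper bound of [3, Lemma 2], read with that tie rule.

We have $r\le\overline r$. Indeed, if $\mathrm{dist}_X(S,v)>\mathrm{dist}_X(S_F,v)$, then the rumor arrives strictly first at every node of a shortest path from $S_F$ to $v$.

### C. Problem Definition

We allow a price $\pi(u)>0$ for seeding $u$. Unless stated otherwise, $\pi\equiv1$.

**Definition 1** (Amplification). *Let $M$ be the matrix of edge probabilities $p_{u,v}$. The amplification of the network is*
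$$\kappa=\sup_{i\ge0}\ \max_{u\in V}\ \frac{(M^i\pi)(u)}{\pi(u)}\ \ge1 .$$

With unit prices, $(M^i\pi)(u)$ sums the products of the edge probabilities over all walks of length $i$ from $u$. This is what we mean by the expected number of live walks, with repeated edges sampled afresh.

**Example 1.** The *weighted cascade*, used in the experiments of [3], sets $p_{u,v}=1/\mathrm{indeg}(v)$.

- If $\sum_vp_{u,v}\le1$ for all $u$, then $\kappa=1$ with unit prices. This covers the weighted cascade on regular graphs.
- The weighted cascade on any undirected graph without isolated nodes satisfies $M\deg=\deg$. Hence $\kappa=1$ for $\pi=\deg$.
- On the same graphs with unit prices, $\kappa$ is at most the ratio of the largest to the smallest degree. Hubs can make it large.

**Problem 1.** *Let $\overline{\mathrm{OPT}}_b=\max_{\pi(S)\le b}\overline{\mathbb R}(S)$. Determine the fraction of $\overline{\mathrm{OPT}}_b$ that delayed seeds of a given total price can always achieve.*

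## IV. Problem Characteristics

This section proves the relocation inequality. We first need a comparison between worlds and a bound on the delays.

**Monotonicity.**

**Lemma 1.** *Fix the delays and priorities. Let $X'\subseteq X$ and $A'\subseteq A$. If no edge of $X\setminus X'$ has its tail in $\mathrm{Rum}(X,A)$, then $\mathrm{Rum}(X,A)\subseteq \mathrm{Rum}(X',A')$.*

*Proof.* Call the run $(X',A')$ old and the run $(X,A)$ new. We prove two statements by induction on $t$.

- A node that holds the rumor by time $t$ in the new run does so in the old run.
- A node that holds the truth by time $t$ in the old run does so in the new run.

Both hold at time $0$, and they always hold on $A\cup S_F$. Assume them before time $t$. Then every rumor message that arrives by time $t$ in the new run arrives along the same edge, no later, in the old run. The same holds for truth messages with the runs exchanged.

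So a violation at time $t$ requires a node that, by time $t$, adopts the rumor through an edge $e$ in the new run and the truth through an edge $f$ in the old run. Rank its messages by the key (arrival time, priority). Then
$$\mathrm{key}_{\rm old}(e)\le \mathrm{key}_{\rm new}(e)\le \mathrm{key}_{\rm new}(f)\le \mathrm{key}_{\rm old}(f)\le \mathrm{key}_{\rm old}(e).$$
Hence $e=f$. In the new run, the tail of this edge would hold both campaigns, a contradiction. □

Taking $X'=X$ shows that $r(A\to v)$ is monotone in $A$.

**Checkpoints.** Fix $\epsilon\in(0,1/2]$ and a number $N\ge\max\{1,\pi(V)/b\}$. Set
$$q'=(1-\epsilon)q,\qquad D=\Big\lceil\frac{2N}{q\epsilon}\Big\rceil,\qquad i_*=\Big\lceil\frac{2}{q\epsilon^2}\ln\frac4{q\epsilon^3}\Big\rceil,\qquad K=i_*+2+\frac{\ln D}{\lambda(q')}.$$
The *checkpoints* begin with $0,1,\dots,i_*$. From then on, the successor of a checkpoint $i$ is $\lceil i/(1-q')\rceil$. At most $K-1$ checkpoints lie in $[0,D]$. We will use two estimates:
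$$K=O\big(q^{-1}\ln(2N/q)\big)\quad\text{for fixed }\epsilon,\tag{1}$$
$$K=(1+o(1))\frac{\ln N}{\lambda(q)}\quad\text{for fixed } q,\ \ \epsilon=(\ln N)^{-1/3},\ \ N\to\infty.\tag{2}$$

Consider a simple path with $\ell$ edges and delays $d_1,\dots,d_\ell$.

- If $\ell\le D$, the path is *short*. It is *good* if $d_{i+1}+\dots+d_t<t$ for every non-checkpoint $t\le\ell$, where $i$ is the last checkpoint before $t$.
- If $\ell>D$, the path is *long*. It is *good* if its last $\lfloor qD/2\rfloor$ delays sum to at most $D$.

**Lemma 2.** *Every fixed simple path is good with probability at least $1-\epsilon$.*

*Proof.* For a long path, the sum has mean at most $D/2$ and variance at most $D/(2q)$. By Chebyshev's inequality, it exceeds $D$ with probability at most $2/(qD)\le\epsilon$.

For a short path, extend its delays to an infinite independent sequence. Let $i$ and $j+1$ be consecutive checkpoints with $j>i$, so that $i\ge i_*$. The quantity $d_{i+1}+\dots+d_t-t$ is nondecreasing in $t$. A violation between these checkpoints therefore implies $d_{i+1}+\dots+d_j\ge j$. This event has probability $\Pr[\mathrm{Bin}(j-1,q)\le j-i-1]$.

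From $j<i/(1-q')$ we get $j-i-1\le q'(j-1)$. With $a=q\epsilon^2/2$, the Chernoff bound gives probability at most $e^{-a(j-1)}\le e^{-ai}$. Summing over $i\ge i_*$ gives at most $(2/a)e^{-ai_*}\le\epsilon$. □

**Relocation.** Given a seed set $S$ with $\pi(S)\le b$, define
$$x_y=\frac2{qD}+\sum_{\text{checkpoints } i\le D}\ \sum_{u\in S}(M^i)_{u,y}\qquad(y\in V).$$
The first term contributes at most $\epsilon b$ to the total price of $x$, and each checkpoint contributes at most $\kappa b$. Hence
$$\sum_y\pi(y)\,x_y\le\kappa Kb.\tag{3}$$

**Theorem 1** (Relocation inequality). *On every network, for every truth seed set $A$ and every user $v$,*
$$\sum_{y\notin S_F}x_y\big[r(A\cup\{y\}\to v)-r(A\to v)\big]\ \ge\ (1-\epsilon)\,\overline r(S\to v)-r(A\to v).$$

*Proof.* If $v$ is reachable from $S$ in $X$, let $P(X)$ be the lexicographically first shortest live path from $S$ to $v$. It depends only on $X$. Let $\mathcal E$ be the event that

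- $\mathrm{dist}_X(S,v)\le\mathrm{dist}_X(S_F,v)<\infty$,
- $P(X)$ is good, and
- $v\in\mathrm{Rum}(X,A)$.

By Lemma 2, $\Pr[\mathcal E]\ge(1-\epsilon)\overline r(S\to v)-r(A\to v)$.

Let $\mathcal D_y$ be the event that $v\in\mathrm{Rum}(X,A)\setminus\mathrm{Rum}(X,A\cup\{y\})$. By Lemma 1, $\Pr[\mathcal D_y]$ equals the bracket in the theorem. So it suffices to prove
$$\Pr[\mathcal E]\le\sum_{y\notin S_F}x_y\Pr[\mathcal D_y].\tag{4}$$
We prove (4) for each fixed choice of delays and priorities. From now on, only the live edges are random.

Suppose $X\in\mathcal E$ and $P(X)=(v_0,\dots,v_\ell)$. Then $\mathrm{dist}_X(S_F,v_t)\ge t$ for all $t$, since otherwise $\mathrm{dist}_X(S_F,v)<\ell$. In particular, no $v_t$ lies in $S_F$. The same distance bounds hold in every subset of $X$. Induction along the path now gives the following fact.

> $(*)$ Take any subset of $X$ that contains the edges of $P(X)$ from $v_i$ to $v_j$. If $v_i$ is a truth seed and $d_{i+1}+\dots+d_t<t$ for all $i<t\le j$, then $v_i,\dots,v_j$ all adopt the truth.

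*Case (i): long paths.* Let $i\ge\ell-\lfloor qD/2\rfloor$. Then $d_{i+1}+\dots+d_\ell\le D<\ell$. Since each delay is at least $1$, the condition of $(*)$ holds with $j=\ell$. So $X\in\mathcal D_{v_i}$ for at least $qD/2$ distinct nodes $v_i$. Therefore
$$\Pr[\mathcal E,\ P(X)\text{ long}]\le\frac2{qD}\sum_{y\notin S_F}\Pr[\mathcal D_y].\tag{5}$$

*Case (ii): short paths.* Fix a good short path $P=(v_0,\dots,v_\ell)$ from $S$ to $v$, and let $p(P)$ be the product of its edge probabilities. Let $Z$ be a random live-edge set with the same law as $X$. Conditioning on $P$ being live gives
$$\Pr[\mathcal E,\ P(X)=P]=p(P)\,\Pr[Z\cup P\in\mathcal E,\ P(Z\cup P)=P].\tag{6}$$

Let $Z_i$ consist of $Z$ and the edges of $P$ after $v_i$. Suppose $Z$ satisfies the event on the right of (6), so that $v\in\mathrm{Rum}(Z_0,A)$. Let $i\le\ell$ be the last checkpoint with $v\in\mathrm{Rum}(Z_i,A)$, and let $i'$ be the next checkpoint.

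We claim that $Z_i\in\mathcal D_{v_i}$. Apply $(*)$ to $Z_i\subseteq Z\cup P$. In the run $(Z_i,A\cup\{v_i\})$, the nodes $v_i,\dots,v_{\min\{i'-1,\ell\}}$ adopt the truth.

- If $i'>\ell$, these nodes include $v$.
- If $i'\le\ell$, they include the tails of all edges of $Z_i\setminus Z_{i'}$. Lemma 1 gives $\mathrm{Rum}(Z_i,A\cup\{v_i\})\subseteq\mathrm{Rum}(Z_{i'},A)$. By the choice of $i$, the latter set does not contain $v$.

This proves the claim.

For each checkpoint $i\le\ell$, split $P$ at $y=v_i$ into a prefix $Q$ and a suffix $U$. By the claim, (6) is at most the sum over these splits of
$$p(Q)\,p(U)\,\Pr[P(Z\cup U\cup Q)=QU,\ Z\cup U\in\mathcal D_y].$$
Undoing the conditioning on $U$ turns this term into
$$p(Q)\,\Pr[U\subseteq X,\ P(X\cup Q)=QU,\ X\in\mathcal D_y].$$
For a fixed $Q$, these events are disjoint as $U$ varies, because $X\cup Q$ has only one chosen path. Their probabilities thus sum to at most $\Pr[\mathcal D_y]$.

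The prefixes $Q$ of length $i$ from $S$ to $y$ have total weight $\sum_Qp(Q)\le\sum_{u\in S}(M^i)_{u,y}$. Summing over the checkpoints $i\le D$ and adding (5) proves (4). □

## V. Mitigation Algorithms

### A. Greedy and Random Relocation

*Greedy* starts from $A=\emptyset$ and repeatedly adds the node $y$ that maximizes $(\mathbb R(A\cup\{y\})-\mathbb R(A))/\pi(y)$. It runs on the true objective and uses no bounding function.

**Theorem 2.** *Once Greedy has spent a total price $B$, its set satisfies*
$$\mathbb R(A)\ge(1-\epsilon)\big(1-e^{-B/(\kappa Kb)}\big)\,\overline{\mathrm{OPT}}_b.$$

*Proof.* Let $S$ attain $\overline{\mathrm{OPT}}_b$, and let $\gamma=(1-\epsilon)\overline{\mathrm{OPT}}_b-\mathbb R(A)$ be the current gap. Multiply Theorem 1 by $w(v)$ and sum over $v$. If $\gamma>0$, then by (3) some node gains at least $\gamma/(\kappa Kb)$ per unit price. The node $y$ that Greedy selects therefore leaves a gap of at most $\gamma e^{-\pi(y)/(\kappa Kb)}$. A nonpositive gap stays nonpositive by monotonicity. □

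With unit prices and $B=b$, estimate (2) gives the ratio $(1-o(1))\lambda(q)/(\kappa\ln(n/b))$.

**Corollary 1.** *Consider the weighted cascade on an undirected graph without isolated nodes. Let prices equal degrees, and let $b$ be at least twice the maximum degree. Greedy, stopped just before it would exceed $b$, is an $\Omega(q/\ln(n/q))$-approximation for maximizing $\mathbb R$.*

*Proof.* Greedy either seeds all of $V\setminus S_F$ or spends at least $b/2$. Apply Theorem 2 and (1) with $\epsilon=1/2$, $\kappa=1$ and $N=n^2$, and recall that $\mathbb R\le\overline{\mathbb R}$. □

**Estimation.** These statements use exact marginal gains. Estimating each gain within $\pm\xi$ costs an additive error of at most $2\xi$ per seed. By Hoeffding's inequality, $O(w(V)^2\xi^{-2}\log n)$ simulations per estimate suffice with high probability. So the guarantees hold in randomized polynomial time, up to a factor $1-o(1)$, whenever the guaranteed value is at least $w(V)/\mathrm{poly}(n)$.

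Theorem 1 also converts any undelayed solution into a random delayed one without simulation.

**Theorem 3.** *Assume unit prices and $1\le|S|\le b$. Draw $B$ nodes independently with probabilities proportional to $x$, and let $A$ consist of those outside $S_F$. Then for every user $v$,*
$$\mathbb E\,r(A\to v)\ge(1-\epsilon)\big(1-e^{-B/(\kappa Kb)}\big)\,\overline r(S\to v).$$

*Proof.* Let $\gamma_t$ be the expectation of $(1-\epsilon)\overline r(S\to v)-r(A\to v)$ after $t$ draws. Theorem 1 gives $\gamma_{t+1}\le(1-1/\|x\|_1)\gamma_t$, and $1\le\|x\|_1\le\kappa Kb$. □

Computing $x$ takes $D$ matrix-vector products. Given $S$, it requires no knowledge of the rumor seeds, the weights or the groups.

### B. Group Fairness via a Barrier

Theorem 3 protects every group on average over the draw. We now find a single set that protects them all. Assume unit prices, and write $\mathbb R_0=\mathbb R$ and $\overline{\mathbb R}_0=\overline{\mathbb R}$.

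We are given positive targets $\tau_0,\dots,\tau_c$. Call $j$ *open* if $\mathbb R_j(A)<(1-\epsilon)\tau_j$. For an open $j$ and a barrier $\theta$, define
$$g_j(y)=\frac{\mathbb R_j(A\cup\{y\})-\mathbb R_j(A)}{(1-\epsilon)\tau_j-\mathbb R_j(A)},\qquad \phi_j=-\ln\Big(1-\frac{\mathbb R_j(A)}{(1-\epsilon)\tau_j}\Big),\qquad u_j=\frac1{\phi_j-\theta}.$$
For every other $j$, put $\phi_j=\infty$ and $u_j=0$.

**Algorithm 1** Barrier-Greedy

1. Set $A\leftarrow\emptyset$, $\theta\leftarrow-1$ and $\mu\leftarrow1/(\kappa Kb)$.
2. While $\theta<\ln(1/\epsilon)$ and some $j$ is open:
   - (a) If $u_jg_j(y)\ge1$ for some node $y$ and some open $j$, add $y$ to $A$.
   - (b) Otherwise, add the node $y$ that maximizes $\sum_{j\text{ open}}u_j^2g_j(y)$, and then raise $\theta$ by $\mu/3$.
3. Return $A$.

**Theorem 4.** *Suppose some $S$ with $|S|\le b$ satisfies $\overline{\mathbb R}_j(S)\ge\tau_j$ for $j=0,\dots,c$. Given exact values of the $\mathbb R_j$, Algorithm 1 returns a set with*
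$$|A|\le3(c+1)+\big\lceil3\kappa Kb\ln(e/\epsilon)\big\rceil\qquad\text{and}\qquad\mathbb R_j(A)\ge(1-\epsilon)^2\tau_j\ \text{ for all } j.$$

*Proof.* We show that $\phi_j>\theta$ throughout, and that $\Phi=\sum_ju_j$ never increases from its initial value $c+1$. Adding $y$ raises $\phi_j$ by at least $g_j(y)$. It therefore changes $u_j$ to some
$$u_j'\le\frac{u_j}{1+u_jg_j(y)}.$$

*Steps of type (a).* If $g_j(y)\ge1$, then $j$ closes. This happens at most $c+1$ times. Otherwise $u_j>1$, and $\Phi$ falls by at least $u_j/2>1/2$. This happens at most $2(c+1)$ times.

*Steps of type (b).* Theorem 1 gives $\sum_yx_yg_j(y)\ge1$ for every open $j$, and (3) gives $\sum_yx_y\le1/\mu$. This has two consequences.

First, $\max_yg_j(y)\ge\mu$. Since (a) does not apply, $u_j\mu<1$.

Second, the selected node has $\sum_ju_j^2g_j(y)\ge\mu\sum_ju_j^2$. Since $u_jg_j(y)<1$, adding it lowers $\Phi$ by at least $\frac\mu2\sum_ju_j^2$.

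Raising $\theta$ keeps $\phi_j>\theta$, because $\phi_j-\theta>\mu$ beforehand. It changes $u_j'$ to
$$\frac{u'_j}{1-u'_j\mu/3}\le u_j'+\frac\mu2u_j^2.$$
So $\Phi$ does not increase over the whole step.

There are at most $\lceil3\ln(e/\epsilon)/\mu\rceil$ steps of type (b). At termination every $\phi_j\ge\ln(1/\epsilon)$, which gives $\mathbb R_j(A)\ge(1-\epsilon)^2\tau_j$. □

Since $\mathbb R_j\le\overline{\mathbb R}_j$, the group thresholds of FAIR-TLRM together with its optimal value are admissible targets. So are the corresponding targets for an undelayed truth. For fixed $q$ and $\epsilon$, the number of seeds is $O(c+\kappa b\ln(2n/b))$.

## VI. Trade-off: Speed and Budget

### A. A Matching Construction

**Theorem 5.** *Fix $q\in(0,1)$ and an integer $\kappa\ge1$. For all integers $b\ge1$ and all large $L$, there is a directed acyclic weighted-cascade network with weights in $\{0,1\}$, amplification $\kappa$, and $\ln(n/b)=L+O(\ln L)$, on which every truth seed set $A$ satisfies*
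$$\mathbb R(A)\le(1+o(1))\,\frac{|A|}{b}\cdot\frac{\lambda(q)}{\kappa\ln(n/b)}\cdot\overline{\mathrm{OPT}}_b .$$
*The $o(1)$ term tends to $0$ as $L\to\infty$, uniformly in $b$ and $A$.*

The network has many stages, placed at geometrically growing times. An undelayed truth collects a reward at every stage. A delayed truth keeps up for a limited number of stages and is then quickly crowded out.

*Proof.* **Construction.** Set
$$J=L^5,\quad h=L^{-3},\quad W=bL^{13},\quad s=2h^2W,\quad t_k=\big\lceil L^{10}e^{k/L^4}\big\rceil\quad(0\le k\le J).$$
Every node has a *level*, and every edge raises the level by one. A *chain* is a directed path whose nodes after the first are new and have in-degree one. All rumor seeds have level $0$.

- *Stage 0.* There is a set $S$ of $b$ *hubs* at level $1$, with no in-edges. Each hub starts $\kappa$ chains. Another $W-\kappa b$ chains start at private rumor seeds. All $W$ chains end at level $t_0$, and their ends form $V_0$.
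- *Stage $k$, for $1\le k\le J$.* There are $s$ *feeder* chains running from private rumor seeds to level $t_{k-1}$. There are $W$ *mixers*, each with an in-edge from every node of $V_{k-1}$ and from every feeder end of this stage. Each mixer starts a chain that ends at level $t_k$. These ends form $V_k$.

The nodes of $V_1\cup\dots\cup V_J$ have weight $1$, and all other nodes have weight $0$.

Under the weighted cascade, chain edges have probability $1$ and edges into mixers have probability $p=1/(W+s)$. The outgoing probabilities sum to $\kappa$ at a hub and to at most $1$ elsewhere. Hubs have no in-edges, so the amplification is $\kappa$. Also $n/b=e^LL^{\Theta(1)}$.

**The rumor stays dense.** Let $\Gamma_k$ be the event that at least $hW$ nodes of $V_k$ are reachable from $S_F$. The event $\Gamma_0$ is certain.

Condition on the earlier stages and assume $\Gamma_{k-1}$. The mixers of stage $k$ are then reachable independently, each with probability at least $1-e^{-a}$, where
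$$a=p(hW+s)=\frac{h+2h^2}{1+2h^2}.$$
For large $L$, we have $1-e^{-a}\ge a-a^2/2\ge h+h^2$. By Hoeffding's inequality, $\Gamma_k$ fails with conditional probability at most $e^{-2h^4W}=e^{-2bL}$.

Hence $\Pr[\neg\Gamma_k]\le\delta:=Je^{-2bL}$ for all $k$. Note that $J\delta W/h=o(1)$.

**Crowding.** Let $Z$ and $O$ be disjoint subsets of $V_{k-1}$ that are determined by the stages before $k$. Suppose their union contains every node of $V_{k-1}$ reachable from $S_F$. Let $Z'$ be the set of stage-$k$ mixers with a live edge from $Z$ and none from $O$. We claim that
$$\mathbb E|Z'|\le(1-h/5)\,\mathbb E|Z|+\delta W.\tag{7}$$

Given the earlier stages, the mean of $|Z'|$ is
$$W(1-p)^{|O|}\big(1-(1-p)^{|Z|}\big)=Wp\sum_{j=0}^{|Z|-1}(1-p)^{|O|+j}.$$
On $\Gamma_{k-1}$ we have $|O|+|Z|\ge hW$, so at least half of the exponents are at least $(hW-1)/2$. The corresponding terms are at most $1-(\frac12-o(1))h$. Since $Wp\le1$, the mean is at most $(1-h/5)|Z|$. Outside $\Gamma_{k-1}$, we use $|Z'|\le W$. This proves (7).

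**Undelayed seeds gain at every stage.** Let $Y_k$ be the number of nodes of $V_k$ reachable from $S$, so that $Y_0=\kappa b$. Given $Y_{k-1}=y$, the variable $Y_k$ is binomial, and its mean satisfies
$$(1-2h^2)\,y-\frac{y^2}{2W}\ \le\ W\big(1-(1-p)^y\big)\ \le\ y.$$
The upper bound gives $\mathbb EY_k\le\kappa b$ and $\mathbb EY_k^2\le(\kappa b)^2+J\kappa b$. The lower bound then gives, for all $k\le J$,
$$\mathbb EY_k\ge\kappa b\Big(1-2h^2J-\frac{J(\kappa b+J)}{2W}\Big)=(1-o(1))\,\kappa b.$$

Let $Z_k$ be the set of nodes of $V_k$ reachable from $S$ but not from $S_F$. Apply (7) with $Z=Z_{k-1}$ and with $O$ the nodes of $V_{k-1}$ reachable from $S_F$. Since $|Z_k|\le|Z'|$, summing over $k$ gives
$$\sum_k\mathbb E|Z_k|\le\frac5h(\kappa b+J\delta W)=O(bL^3).$$

A node of $V_k$ reachable from both sets has distance $t_k-1$ from $S$ and distance $t_k$ from $S_F$. Therefore
$$\overline{\mathrm{OPT}}_b\ge\overline{\mathbb R}(S)=\sum_{k=1}^J\big(\mathbb EY_k-\mathbb E|Z_k|\big)\ge(1-o(1))\,\kappa bL^5.\tag{8}$$

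**Delayed seeds are rarely on time.** Fix a nonempty set $A$. Every rumor adopter adopts at the time equal to its level. Call a truth adopter *early* if it adopts no later than its level, and *late* otherwise. Let $e_k$ and $z_k$ be the expected numbers of early and late nodes in $V_k$.

Every node reachable from $S_F$ adopts one of the campaigns, so every rescued node adopts the truth. Hence
$$\mathbb R(A)\le\sum_{k=1}^J(e_k+z_k).$$

An early node of $V_k$ is the end of a live path from a seed with total delay at most $t_k$. Consider a seed at level $i\le t_k$. Its paths to $V_k$ have $t_k-i$ edges. The expected number of live ones is at most $\kappa$ for a hub and at most $1$ for any other seed.

- Suppose $i<(1-q-1/L)t_k$, which always holds for hubs. A given path then has delay at most $t_k$ with probability at most $\Pr[\mathrm{Bin}(t_k,q)\ge(q+1/L)t_k]\le e^{-2L^8}$.
- Otherwise $i\le t_k\le i/(1-q-1/L)$. This holds for at most $(1+o(1))\lambda(q)L^4$ values of $k$.

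Summing over seeds and stages gives
$$\sum_{k=1}^Je_k\le(1+o(1))\,\lambda(q)L^4|A|.\tag{9}$$

**Late adopters are crowded out.** Let $a_k$ be the number of seeds in stage $k$. Then $e_0+z_0\le\kappa a_0$. For $k\ge1$, each truth adopter in $V_k$ falls into one of three classes.

1. Its chain, including the mixer, contains a seed, or its mixer has a live edge from a feeder chain that contains a seed. The expected number of such nodes is at most $a_k$.
2. Its mixer has a live edge from an early node of $V_{k-1}$. The expected number is at most $e_{k-1}$.
3. Neither of these holds. The mixer then adopted from a late node of $V_{k-1}$, at time at least $t_{k-1}+2$. So it has no live edge from a rumor adopter in $V_{k-1}$, whose message would have arrived at time $t_{k-1}+1$.

We bound the third class by (7). Take $Z$ to be the late nodes of $V_{k-1}$, and $O$ to be its early nodes and rumor adopters. This gives
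$$e_k+z_k\le a_k+e_{k-1}+(1-h/5)z_{k-1}+\delta W.$$
Summing over $k$ and cancelling common terms yields
$$\sum_{k=1}^Jz_k\le\frac5h\big(\kappa|A|+J\delta W\big)=O(L^3|A|).$$

Together with (9), this shows $\mathbb R(A)\le(1+o(1))\lambda(q)L^4|A|$. Comparing with (8) completes the proof. □

**Corollary 2** (Exact price of a slower truth). *Fix $q\in(0,1)$ and an integer $\kappa\ge1$. Consider all unit-price instances with amplification at most $\kappa$, $n/b\le N$ and $\overline{\mathrm{OPT}}_b>0$. As $N\to\infty$,*
$$\inf\ \frac{\max_{|A|\le b}\mathbb R(A)}{\overline{\mathrm{OPT}}_b}=(1+o(1))\,\frac{\ln\frac1{1-q}}{\kappa\ln N}.$$

*Proof.* The lower bound is Theorem 2 with (2). For the upper bound, apply Theorem 5 with the largest $L$ for which $n/b\le N$. □

**Consequences for the Sandwich Ratio.** The computable certificate in [3] is $\mathbb R(S^U)/\overline{\mathbb R}(S^U)$, where $S^U$ maximizes $\overline{\mathbb R}$ up to a constant factor. On our networks this ratio is $O(1/\ln(n/b))$, even with one group and $\kappa=1$. The constant observed in [3] therefore cannot be guaranteed, and no better choice of seeds restores it.

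The tightened upper bound of [3] does not help. It departs from $\overline{\mathbb R}$ only when the truth and rumor paths to a user do not overlap. In our networks, all paths from $S$ and from $S_F$ to a weighted user share their last edge, so (8) holds for that bound too.

### B. The Cost of Groups

**Theorem 6.** *For all $q\in(0,1)$, $c\ge1$ and $\eta>0$, there is a weighted-cascade network with $\kappa=1$, $c$ groups and a node $u$ with the following property. Every set $A$ of fewer than $c$ seeds has $\mathbb R_j(A)<\eta\,\overline{\mathbb R}_j(\{u\})$ for some group $j$.*

*Proof.* Build $c$ disjoint gadgets, one for each group, and put $u$ in any group. Gadget $j$ has a gate whose in-neighbors are $u$ and $c-1$ private dummy nodes. A chain of $\ell$ edges starts at the gate, and a chain of $\ell+2$ edges starts at a private rumor seed. The ends of both chains point to a user $v_j$, the only node of weight $1$ in the group. All other weights are $0$.

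All outgoing probabilities sum to at most $1$, so $\kappa=1$. Moreover, $\overline{\mathbb R}_j(\{u\})=1/(4c)$.

Some gadget $j$ contains no seed of $A$. To rescue $v_j$, the edge from $u$ to the gate and both edges into $v_j$ must be live. In addition, the $\ell+2$ delays from $u$ to $v_j$ must sum to at most $\ell+3$. Hence
$$\mathbb R_j(A)\le\frac{(\ell+3)\,q^{\ell+2}}{4c}.$$
This is below $\eta/(4c)$ for large $\ell$. □

Theorems 5 and 6 show that neither term of the bound $O(c+\kappa b\ln(2n/b))$ in Theorem 4 can be dropped.

## VII. Conclusion

For unit rumor delays, geometric truth delays and zero activation windows, we determined the worst-case fraction of the undelayed optimum that a slower truth retains on networks of fixed integer amplification. Greedy attains this fraction despite the lack of submodularity. Serving $c$ groups simultaneously costs a constant factor and an additive $O(c)$ in the number of seeds.

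Two questions remain open. Our tight networks are directed, and undirected networks may have a smaller gap. An efficient algorithm might also approximate the delayed optimum by a better ratio than Theorem 2 provides, but Theorem 5 shows that $\overline{\mathbb R}$ cannot certify such a ratio.

## References

[1] S. Vosoughi, D. Roy, and S. Aral, "The spread of true and false news online," *Science*, vol. 359, no. 6380, pp. 1146–1151, 2018.

[2] M. Simpson, F. Hashemi, and L. V. S. Lakshmanan, "Misinformation mitigation under differential propagation rates and temporal penalties," *PVLDB*, vol. 15, no. 10, pp. 2216–2229, 2022.

[3] J. Fu, X. Chang, X. Ke, and L. Chen, "Fairness-aware engagement loss reduction in rumor mitigation," manuscript.

[4] W. Lu, W. Chen, and L. V. S. Lakshmanan, "From competition to complementarity: Comparative influence diffusion and maximization," *PVLDB*, vol. 9, no. 2, pp. 60–71, 2015.

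[5] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *KDD*, 2003, pp. 137–146.

[6] C. Budak, D. Agrawal, and A. El Abbadi, "Limiting the spread of misinformation in social networks," in *WWW*, 2011, pp. 665–674.

[7] J. Wang, Y. Wu, X. Wang, Y. Zhang, L. Qin, W. Zhang, and X. Lin, "Efficient influence minimization via node blocking," arXiv:2405.12871.

[8] X. Chen, "Influence minimization made simple," arXiv:2612.45067.

[9] E. Anshelevich, D. Chakrabarty, A. Hate, and C. Swamy, "Approximability of the firefighter problem: Computing cuts over time," *Algorithmica*, vol. 62, pp. 520–536, 2012.

[10] R. van der Hofstad and S. Shneer, "It is hard to kill fake news," arXiv:2304.09958.

[11] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *Journal of Machine Learning Research*, vol. 9, 2008.

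[12] Y. Wang, Y. Li, F. Bonchi, and Y. Wang, "Balancing utility and fairness in submodular maximization," arXiv:2211.00980.

[13] Q. Fang, J. Shi, X. Rui, J. Zhang, and Z. Wang, "Scalable fair influence blocking maximization via approximately monotonic submodular optimization," arXiv:2601.22584.

[14] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, pp. 265–294, 1978.

[15] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, vol. 41, no. 6, pp. 1704–1721, 2012.
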